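# The Price of Own-Sample Dictionaries in Heterogeneous Kernel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks whose agents learn functions in a reproducing kernel Hilbert space from separate data streams, subject to proximity constraints between neighbors. We ask what is lost when each agent must build its kernel dictionary from its own samples. This restriction has been treated as harmless, but a neighbor's constraint may be evaluated where the agent has little or no data. We give a one-pass decentralized method with error $O(T^{-1/2}+\Omega(T)+v_M/M)$ after $T$ samples at model order $M$. Here $\Omega$ depends only on the input distributions and $v_M$ only on the kernel. We prove a corresponding lower bound for each term. In particular, if neighboring density ratios have a bounded $q$-th moment, own samples attain the unrestricted minimax rate exactly when $q\ge4/3$. For Lipschitz kernels in dimension $p$, the worst-case model order at accuracy $\varepsilon$ is $\Theta(\varepsilon^{-p/(p+1)})$, compared with the earlier $O(\varepsilon^{-2p})$. For the Gaussian kernel and inputs with densities, the rate $T^{-1/2}$ holds even when the agents' supports are disjoint.

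## I. Introduction

Agents with related but different data can cooperate by keeping their predictions close without making them equal [2]. Pradhan, Bedi, Koppel and Rajawat [1] developed this idea in a reproducing kernel Hilbert space (RKHS). In their algorithm, HALK, an agent answers prediction queries from its neighbors but stores only its own samples. The design is attractive, since no agent retains another's data and each final model can be used on its own.

In this work, we ask whether an agent's own samples are enough. In [1] this is justified by a local representer theorem, which fails already for two agents (Remark 1). Predd, Kulkarni and Poor [3] observed, for collaborative least squares, that the span of the local data limits an agent's accuracy. Other methods avoid the issue with shared random features [4] or public inputs [5]. We know of no earlier determination of the cost of the restriction. Our contributions are as follows.

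- Thm. 1 bounds the error of a new method, Own-sample Adaptive Kernel learning (OAK), for arbitrary input distributions. OAK neither knows nor estimates density ratios. Mismatch between agents increases the number of samples it needs, but not the number it stores.
- Thm. 2 gives lower bounds that allow unlimited computation and communication. The mismatch term is necessary for every pair of atomless input distributions. Corollary 1 deduces the threshold $4/3$.
- Corollary 2 gives zero average constraint violation. Thm. 3 shows that the Gaussian kernel needs no overlap between agents.

**Table I.** Comparison for Lipschitz kernels, with the network and the regularizer fixed.

| Reference | Density ratios | Error | Model order | Lower bound |
|---|---|---|---|---|
| [1] | No condition | $O(T^{-1/2}+\alpha)$ claimed; see Remark 1 | $O(\alpha^{-2p})$ | None |
| This work | Unknown, bounded $q$-th moment, $1<q\le2$ | $O(T^{-1/2}+T^{-2+2/q}+\alpha)$ | $O(\alpha^{-p/(p+1)})$ | Matching |

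**Discussion of Rates.** For vector variables, the rate $T^{-1/2}$ with zero average violation is known [6]. Kernel regression under covariate shift is analyzed in [7] for density ratios with a second moment. The dictionary (Nyström) methods of [8], [9] assume all moments or boundedness. Those works treat a single least-squares learner, so their rates are not directly comparable with ours. Our threshold lies where the ratio may have infinite variance.

The exponent of our model order is familiar from greedy approximation of a known function when centers may be chosen anywhere [10], [11]. We show that it survives when centers must be accepted or discarded in one pass over samples from the wrong distribution, and that the same pass is optimal in $T$.

## II. Problem Formulation

Let $(\mathcal V,\mathcal E)$ be a connected symmetric directed graph with $V\ge2$ agents. Agent $i$ has neighbors $n_i$. Put $\bar n_i=n_i\cup\{i\}$ and $d=\max_i|n_i|$. Agent $i$ observes $T$ i.i.d. copies of $(x_i,y_i)$, with $x_i\in\mathcal X\subset\mathbb R^p$, and the streams are independent. We write $P_i$ for the law of $x_i$ and $\mathbb E_i\phi=\int\phi\,dP_i$.

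Let $\mathcal H$ be the RKHS of a kernel $\kappa$, with norm $\|\cdot\|$ and sections $\kappa_x=\kappa(x,\cdot)$. For $\lambda>0$, the problem of [1] is

$$
\begin{aligned}
\min_{f\in\mathcal H^V}\quad&S(f):=\sum_i\Big(\mathbb E\,\ell_i(f_i(x_i),y_i)+\frac\lambda2\|f_i\|^2\Big)\\
\text{s.t.}\quad&G_{ij}(f):=\mathbb E\,h_{ij}(f_i(x_i),f_j(x_i))-\gamma_{ij}\le0,\qquad(i,j)\in\mathcal E.
\end{aligned}\tag{1}
$$

Denote its solution by $f^\star$ and its value by $S^\star$. We measure sub-optimality and infeasibility together by

$$
\operatorname{err}(f)=[S(f)-S^\star]_++\sum_{(i,j)\in\mathcal E}[G_{ij}(f)]_+ .\tag{2}
$$

### A. Function Estimation from Own Samples

For a finite dictionary $D\subset\mathcal X$, let $\mathcal H_D=\operatorname{span}\{\kappa_x:x\in D\}$. Let $\Pi_D$ be the orthogonal projection onto it, and put $\rho_D(x)=\|\kappa_x-\Pi_D\kappa_x\|^2$.

An estimator $\hat f$ is *own-sample* if each $\hat f_i$ lies in $\mathcal H_{D_i}$ for a set $D_i$ of inputs observed by agent $i$. Its *model order* is $\max_i|D_i|$. The choice of $D_i$ and the coefficients may depend on all data in the network.

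**Remark 1 (The local representer theorem fails).** Take two agents, a Gaussian kernel, and constant inputs $x_1\ne x_2$. Let $\lambda=1$, $\ell_1=0$, $\ell_2(z,y)=-z$, $h_{ij}(z,z')=|z-z'|$ and $\gamma_{ij}=1/2$. Lemma 4 gives $f_1^\star=\kappa_{x_2}/4$, contrary to [1, Corollary 1]. It also shows that every own-sample $f$ satisfies

$$
S(f)-S^\star+\tfrac14G_{21}(f)\ge\tfrac1{32}\big(1-\kappa(x_1,x_2)^2\big)>0.\tag{3}
$$

Hence the two conclusions of [1, Thm. 2], average sub-optimality $O(T^{-1/2}+\alpha)$ and average feasibility, cannot both hold as $T\to\infty$ and $\alpha\to0$. The cause is that $f_i$ also enters $G_{ji}$. The resulting gradient term is a multiple of $\kappa_{x_j}$, and it is missing from the HALK update.

Two quantities govern our results. The *coverage defect* is

$$
\Omega_{ij}(T)=\sup_{\phi:\mathcal X\to[0,1]}\frac{(\mathbb E_j\phi)^2}{1+T\,\mathbb E_i\phi^2},\qquad\Omega(T)=\max_{(i,j)\in\mathcal E}\Omega_{ij}(T),\tag{4}
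$$

with $\phi$ measurable. For example, suppose that $1<q\le2$ and

$$
P_j\ll P_i,\qquad\mathbb E_i(dP_j/dP_i)^q\le B\quad\text{for all }(i,j)\in\mathcal E.\tag{5}
$$

Hölder's inequality gives $\mathbb E_j\phi\le B^{1/q}(\mathbb E_i\phi^2)^{1-1/q}$. Since $z^{2-2/q}\le1+z$ for $z\ge0$, we obtain $\Omega(T)\le B^{2/q}T^{-2+2/q}$.

The *kernel volume* is

$$
v_M=\max_{z_1,\dots,z_M\in\mathcal X}\big(\det[\kappa(z_k,z_l)]\big)^{1/M}
=\max_{z_1,\dots,z_M\in\mathcal X}\Big(\prod_{k=1}^M\rho_{\{z_1,\dots,z_{k-1}\}}(z_k)\Big)^{1/M}.\tag{6}
$$

The two expressions agree by Gram–Schmidt orthogonalization.

## III. Algorithm Development

OAK first solves (1) with each function split into pieces that different agents hold. Each agent then rebuilds its function over its own samples.

Put $N=\lfloor T/5\rfloor$. The parameters are an integer $1\le M\le N$, a positive number $v\ge v_M$, and a gain $A\ge1$. We take $A=1$ except in Thm. 3. The constants $\Lambda$ and $W$ are fixed in (11). Every stage uses fresh samples.

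**Stage 1: Anchors ($N+M$ rounds).** Agent $j$ starts with $Z_j=\emptyset$. For $N$ rounds, it adds its input $x$ to $Z_j$ if $\rho_{Z_j}(x)>v$. This is the linear dependence test of [12]. It then adds its next $M$ inputs unconditionally.

**Stage 2: Split primal-dual updates ($N$ rounds).** We apply the stochastic saddle point method [13] to functions

$$
u_i=\sum_{j\in\bar n_i}u_{i|j},\qquad u_{i|j}\in\mathcal H_{Z_j}.
$$

Agent $j$ stores the pieces $u_{i|j}$ and the multipliers $\mu_{ji}$, all initially zero. In round $t$ it observes $(x,y)$ and obtains $z_i=u_i(x)$ for every $i\in\bar n_j$. To supply this value, agent $i$ relays the query to its neighbors and adds their scalar replies. No other agent retains $x$.

Using subgradients where necessary, agent $j$ computes

$$
c_{j|j}=\ell_j'(z_j,y)+\sum_{i\in n_j}\mu_{ji}\,\partial_1h_{ji}(z_j,z_i),\qquad
c_{i|j}=\mu_{ji}\,\partial_2h_{ji}(z_j,z_i)\quad(i\in n_j).\tag{7}
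$$

The second coefficient is the term identified in Remark 1. With $\eta_t=2/(\lambda(t+1))$, the updates are

$$
u_{i|j}\leftarrow(1-\eta_t\lambda)u_{i|j}-\eta_t\,c_{i|j}\,\Pi_{Z_j}\kappa_x,\qquad i\in\bar n_j,\tag{8}
$$

$$
\mu_{ji}\leftarrow\operatorname{proj}_{[0,\Lambda]}\Big(\mu_{ji}+N^{-1/2}\big(h_{ji}(z_j,z_i)-\gamma_{ji}\big)\Big),\qquad i\in n_j.\tag{9}
$$

Let $\bar u$ be the average of the $N$ iterates at which queries were made.

**Stage 3: Dictionary update ($2N$ rounds).** Agent $i$ starts with $D_i=\emptyset$. Write $r=\bar u_i-\Pi_{D_i}\bar u_i$ for its current residual. It adds its input $x$ to $D_i$ exactly when

$$
|r(x)|>\frac{\|r\|^2}{4AW}+\frac{4AWv}{M}.\tag{10}
$$

The output $\hat f_i$ is the average of the functions $\Pi_{D_i}\bar u_i$ held at the start of each of the last $N$ rounds.

This stage also needs only queries. The function $\Pi_{D_i}\bar u_i$ is the kernel interpolant of the values of $\bar u_i$ on $D_i$, and $\|r\|^2=\|\bar u_i\|^2-\|\Pi_{D_i}\bar u_i\|^2$. The number $\|\bar u_i\|^2=\sum_j\langle\bar u_{i|j},\bar u_i\rangle$ is computed once, with agent $j$ finding its term by querying $\bar u_i$ at its anchors.

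Admitting points with a large residual goes back to Platt [14]. Our count of admissions adapts the greedy recursion of [15] and the determinant argument of [10], [11]. The particular threshold (10) lets one decreasing quantity, $\|r\|^2$, control both the number of admissions and the error on the neighbors' inputs.

## IV. Convergence Analysis

We use the following assumptions. The unit bounds are normalizations.

**Assumption 1.** The set $\mathcal X$ is compact, and $\kappa$ is continuous and positive semidefinite with $\kappa(x,x)\le1$.

**Assumption 2.** Each $\ell_i(\cdot,y)$ is convex and 1-Lipschitz, and $\ell_i(0,y_i)$ is integrable. Each $h_{ij}$ is jointly convex and 1-Lipschitz in each argument.

**Assumption 3.** There are $R,\xi>0$ and $f^\dagger$ with $\|f_i^\dagger\|\le R$, $G_{ij}(f^\dagger)\le-\xi$ and $|G_{ij}(0)|\le R$ for all agents and edges.

Set

$$
\Gamma=V\Big(R+\frac{\lambda R^2}2+\frac1{2\lambda}\Big),\quad\Lambda=1+\frac\Gamma\xi,\quad L=1+2d\Lambda,\quad W=\frac L\lambda.\tag{11}
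$$

The symbol $\lesssim$ hides a factor depending only on $V,\lambda,R,\xi$. That factor does not otherwise depend on the kernel, the dimension or the distributions.

**Theorem 1.** *Under Assumptions 1–3, OAK with $A=1$ stores fewer than $3M$ samples per agent, all of them the agent's own. Its output has model order less than $M$, and*

$$
\mathbb E\operatorname{err}(\hat f)\lesssim T^{-1/2}+\Omega(T)+\frac vM.\tag{12}
$$

*The intermediate functions $\bar u_i$, which also use the neighbors' anchors, satisfy*

$$
\mathbb E\operatorname{err}(\bar u)\lesssim T^{-1/2}+\frac vM.\tag{13}
$$

The proof is in Appendix A. Comparing (12) with (13), the own-sample restriction adds only $\Omega(T)$. The choice $v=1$ is always allowed, so model order $O(\sqrt T)$ suffices for every kernel. The next result, proved in Appendix B, addresses each term of (12).

**Theorem 2.** *The following bounds hold on two-agent instances satisfying Assumptions 1–3 with $\lambda=R=1$, $\ell_i(z,y)=-yz$ and $h_{ij}(z,z')=|z-z'|$.*

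*(i) For every $P_1$, every atomless $P_2$ and every $T$, there are a kernel and an instance with these input laws and $\xi=1/6$ on which every own-sample estimator has*
$$\mathbb E\operatorname{err}(\hat f)\ge\Omega_{12}(T)/800.$$

*Now fix any kernel satisfying Assumption 1 that has two linearly independent sections. There are $c,\xi>0$, depending only on the kernel, such that the following hold for every $T$.*

*(ii) For each $q\in(1,2]$, some instance satisfying (5) with $B=2$ forces $\mathbb E\operatorname{err}(\hat f)\ge cT^{-2+2/q}$ for every own-sample estimator.*

*(iii) If $v_{2M}>0$, some instance with $P_1=P_2$ forces*
$$\operatorname{err}(\hat f)\ge\frac{v_{2M}^2}{64\pi e\,Mv_M}$$
*for every own-sample estimator of model order at most $M$.*

*(iv) Every estimator, with any dictionary, has $\mathbb E\operatorname{err}(\hat f)\ge cT^{-1/2}$ on one of two instances that have $P_1=P_2$ and differ only in this common law.*

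By (i), for atomless inputs the coverage defect is the exact order of the worst-case error whenever it exceeds $T^{-1/2}$. The other parts give the following threshold.

**Corollary 1.** *Fix a kernel and $\xi$ as in Thm. 2(ii)–(iv), and let $q\in(1,2]$ and $T\ge5$. Consider all two-agent instances satisfying Assumptions 1–3 with $\lambda=R=1$ and (5) with $B=2$. The minimax expected error is $\Theta(T^{-1/2})$ over all estimators, and*

$$
\Theta\big(T^{-\min\{1/2,\;2-2/q\}}\big)
$$

*over own-sample estimators. These orders agree exactly when $q\ge4/3$. If also $v_{2M}\ge c'v_M>0$ for some constant $c'$ and all $M$, the own-sample minimax error at model order $M\le T/5$ is*

$$
\Theta\big(T^{-1/2}+T^{-2+2/q}+v_M/M\big).
$$

The exponent has a simple interpretation. A region that agent $i$ is likely to miss can carry mass $T^{-1+1/q}$ for a neighbor. Charging this mass once would suggest the threshold $q=2$. However, the component of $f_i^\star$ generated by that region is itself proportional to the mass. The cost is therefore its square, even for nonsmooth losses and constraints.

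The constraint tightening device of [16], also used in [1], [6], turns Thm. 1 into an online guarantee of the kind sought in [1].

**Corollary 2.** *Suppose Assumptions 1–3 and (5) hold, and that*
$$\varepsilon=B^{2/q}T^{-\min\{1/2,\;2-2/q\}}+v/M$$
*is sufficiently small in terms of $V,\lambda,R,\xi$. Restarting OAK on doubling epochs, with tolerances lowered by a constant multiple of $\varepsilon$, gives online own-sample predictors $f_t$ of model order less than $M$ such that*

$$
\frac1T\sum_{t=1}^T\mathbb E[S(f_t)-S^\star]\lesssim\varepsilon,\qquad\frac1T\sum_{t=1}^T\mathbb E\,G_{ij}(f_t)\le0\quad\text{for all }(i,j)\in\mathcal E.
$$

Both corollaries are proved in Appendix I.

## V. Results for Standard Kernels

We now evaluate the bounds analytically for two families of kernels.

### A. Lipschitz Kernels

By Lemma 5, every Lipschitz kernel has $v_M=O(M^{-1/p})$, and the Laplace kernel $e^{-|x-x'|}$ on $[0,1]^p$ has $v_M=\Theta(M^{-1/p})$. Thus model order

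$$
M=\Theta\big(\varepsilon^{-p/(p+1)}\big)
$$

makes the last term of (12) at most $\varepsilon$, and this order is necessary in the worst case. For fixed $\lambda$, it grows more slowly than $1/\varepsilon$ in every dimension.

### B. The Gaussian Kernel

Disjoint supports give $\Omega(T)=1$, so Thm. 2(i) rules out any guarantee that is uniform over kernels. A fixed Gaussian kernel, the family used in the experiments of [1], behaves much better.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $\kappa$ is Gaussian with fixed bandwidth, and every $P_i$ has a nonzero absolutely continuous part with respect to Lebesgue measure. Run OAK with*

$$
A=T^{1/4},\qquad v=1/T,\qquad M=2\lceil3\log T/\log\log T\rceil^p.
$$

*Then, for all $T\ge T_0$, the output has model order less than $M$ and $\mathbb E\operatorname{err}(\hat f)\lesssim T^{-1/2}$. Here $T_0$ depends on the bandwidth, on $\mathcal X$ and on the $P_i$.*

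No relation between the agents' distributions is assumed. The proof, in Appendix C, rests on extrapolation, so $T_0$ can be large. As elsewhere, arithmetic is taken to be exact.

## VI. Conclusion

An agent's own samples do not in general represent its optimal function under proximity constraints. The worst-case cost of using them is the coverage defect, and a one-pass threshold rule attains it at the model order of the homogeneous problem. The constants here are not optimized in $V$ or $\lambda$. Stage 2 relays queries one hop farther than HALK does, and we leave open whether that relay can be removed.

## Appendix A: Proof of Thm. 1

We prove a more general statement, which also serves for Thm. 3. Define

$$
|g|_i=\max_{j\in\bar n_i}\mathbb E_j|g|,\qquad\Phi(f)=S(f)-S^\star+\Lambda\sum_{(i,j)\in\mathcal E}[G_{ij}(f)]_+ .
$$

Suppose that, for some $\omega>0$ and all $i$, $g\in\mathcal H$ and $\tau>0$,

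$$
|g|_i\le A\tau+\sqrt{\omega\big(\|g\|^2+N\,\mathbb E_i[g^2\mathbf 1_{|g|>\tau}]\big)}.\tag{14}
$$

We show that OAK with gain $A$ then satisfies

$$
\mathbb E\operatorname{err}(\hat f)\lesssim T^{-1/2}+\omega+A^2v/M.\tag{15}
$$

**Stages 1 and 2.** Lemmas 2 and 3 give $|Z_j|<2M$ and

$$
\mathbb E\,\Phi(\bar u)\lesssim T^{-1/2}+v/M.\tag{16}
$$

By Lemma 1(a), the same bound holds for $\mathbb E\operatorname{err}(\bar u)$, which proves (13). It also holds for $\delta^2:=\mathbb E\|\bar u-f^\star\|^2$.

**Model order.** Fix $i$ and put $\theta=16A^2W^2v/M$. The threshold in (10) equals $(\|r\|^2+\theta)/(4AW)$.

Since $r\perp\mathcal H_{D_i}$, an admitted point has $\rho_{D_i}(x)>0$. Admitting it lowers $\|r\|^2$ by exactly

$$
r(x)^2/\rho_{D_i}(x)\ \ge\ r(x)^2.\tag{17}
$$

Let $b_k$ be the value of $\|r\|^2+\theta$ after $k$ admissions, and let $\rho_k$ be the value of $\rho_{D_i}(x)$ at the $k$-th admission. By (10) and (17),

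$$
\frac1{b_k}-\frac1{b_{k-1}}\ge\frac{b_{k-1}-b_k}{b_{k-1}^2}>\frac1{16A^2W^2\rho_k}.
$$

If $M$ points were admitted, the arithmetic–geometric mean inequality and (6) would give

$$
\frac1\theta\ge\frac1{b_M}>\frac{M}{16A^2W^2(\prod_k\rho_k)^{1/M}}\ge\frac1\theta.
$$

Hence $|D_i|<M$ on every sample path, and $|Z_i|+|D_i|<3M$.

**Residual error.** Let $r_t$ be the residual after $t-1$ rounds of Stage 3. Put

$$
s_t=\mathbb E\|r_t\|^2,\qquad a_t=\mathbb E|r_t|_i,\qquad\chi_t=\sqrt{\omega\big(s_t+N(s_t-s_{t+1})\big)}.
$$

The sequence $s_t$ is nonincreasing. The input in round $t$ is independent of $r_t$ and of the current threshold $\tau_t$. Thus (17) gives

$$
s_t-s_{t+1}\ge\mathbb E\,\mathbb E_i[r_t^2\mathbf 1_{|r_t|>\tau_t}].
$$

Applying (14) to $(r_t,\tau_t)$ and using Jensen's inequality, we get

$$
a_t\le\frac{s_t+\theta}{4W}+\chi_t.\tag{18}
$$

In the other direction, orthogonality and Lemma 1(b) give

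$$
\|r_t\|^2=\langle r_t,\bar u_i\rangle\le W|r_t|_i+\tfrac12\|r_t\|^2+\tfrac12\|\bar u_i-f_i^\star\|^2.
$$

So $s_t\le2Wa_t+\delta^2$. Together with (18), this yields

$$
s_t\le\theta+2\delta^2+4W\chi_t.\tag{19}
$$

Set $\bar s=2\theta+4\delta^2+128W^2\omega$. Whenever $s_t>\bar s$, (19) implies $s_t\le8W\chi_t$, and therefore

$$
s_t^2\le\frac{\bar s}2\big(s_t+N(s_t-s_{t+1})\big)\le\frac{s_t^2}2+\frac{\bar sN}2(s_t-s_{t+1}).
$$

If $s_{N+1}>\bar s$, this gives $1/s_{t+1}-1/s_t\ge1/(\bar sN)$ for every $t\le N$. Summing gives $s_{N+1}\le\bar s$, a contradiction. Hence $s_t\le\bar s$ for all $t>N$.

Average (18) over $N<t\le2N$. By concavity of the square root and telescoping,

$$
\mathbb E|\bar u_i-\hat f_i|_i\le\frac1N\sum_{t=N+1}^{2N}a_t\le\frac{\bar s+\theta}{4W}+\sqrt{2\omega\bar s}\le\frac{\bar s}{2W}.\tag{20}
$$

Since $\hat f_i$ is an average of projections of $\bar u_i$, we have $\|\hat f_i\|\le\|\bar u_i\|$. Lemma 1(a) and (c), with (16) and (20), now give (15).

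**Verification of (14).** For $g\ne0$, the function $\phi=|g|\mathbf 1_{|g|>\tau}/\|g\|$ takes values in $[0,1]$, and $\mathbb E_j|g|\le\tau+\|g\|\,\mathbb E_j\phi$. For $j\in n_i$, (4) gives

$$
(\mathbb E_j\phi)^2\le\Omega(N)(1+N\mathbb E_i\phi^2).
$$

This also holds for $j=i$. In that case the ratio in (4) is at most $1/(1+N)$, whereas $\phi\equiv1$ shows $\Omega(N)\ge1/(1+N)$.

So (14) holds with $A=1$ and $\omega=\Omega(N)$. Finally, $T\le9N$ implies $\Omega(N)\le9\,\Omega(T)$, which proves (12). ∎

## Appendix B: Proof of Thm. 2

Throughout, $f^\dagger=0$ and $\gamma_{12}=1$. Parts (i), (ii) and (iv) use the instances of Lemma 4, in which $m=\mathbb E[y_2\kappa_{x_2}]$. With $\mu=1/4$, that lemma gives

$$
\operatorname{err}(f)\ge\tfrac1{32}\operatorname{dist}^2(m,\mathcal H_X)\tag{21}
$$

for every own-sample $f$, where $X$ is the set of all inputs observed by agent 1.

**(i)** Continuous functions are dense in $L^2(P_1+P_2)$. We may therefore choose a continuous $\phi:\mathcal X\to[0,1]$ whose ratio in (4) is at least $\Omega_{12}(T)/2$. Take $y_2=1$ and

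$$
\kappa(x,x')=\tfrac13\big(1+\phi(x)\phi(x')+k_\sigma(x,x')\big),\qquad k_\sigma(x,x')=e^{-|x-x'|^2/\sigma^2}.
$$

Since $\kappa\ge1/3$, Lemma 4 applies and $\gamma_{21}=\|m\|^2/2\ge1/6$.

Fix $X$. For small $\sigma$, the Gram matrix of $k_\sigma$ on $X$ is at least $I/2$. Put $\zeta_\sigma=\iint k_\sigma\,dP_2\,dP_2$. This tends to zero as $\sigma\to0$, because $P_2$ is atomless.

The squared norm below is a quadratic form that is linear in the kernel. Drop the constant kernel, and apply $\|a-b\|^2\ge\frac12\|b\|^2-\|a\|^2$ in the RKHS of $k_\sigma$. For all weights $w$, we obtain

$$
\begin{aligned}
3\Big\|m-\sum_{x\in X}w_x\kappa_x\Big\|^2
&\ge\Big(\mathbb E_2\phi-\sum_{x\in X}w_x\phi(x)\Big)^2+\frac{|w|^2}4-\zeta_\sigma\\
&\ge\frac{(\mathbb E_2\phi)^2}{1+4\sum_{x\in X}\phi(x)^2}-\zeta_\sigma .
\end{aligned}
$$

Fatou's lemma and Jensen's inequality yield

$$
\liminf_{\sigma\to0}\mathbb E\operatorname{dist}^2(m,\mathcal H_X)\ge\frac{(\mathbb E_2\phi)^2}{3(1+4T\mathbb E_1\phi^2)}\ge\frac{\Omega_{12}(T)}{24}.
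$$

Choose $\sigma$ so that the expectation is at least $\Omega_{12}(T)/25$, and apply (21).

**(ii)** Let $\kappa_x,\kappa_{x'}$ be linearly independent, and choose $s\in\{\pm1\}$ with $s\kappa(x,x')\ge0$. Let $Q_b$ put mass $b$ on $x'$ and mass $1-b$ on $x$. Agent 2 labels $x$ by $1$ and $x'$ by $s$. If $P_2=Q_b$, then

$$
m=m_b:=(1-b)\kappa_x+bs\kappa_{x'},
$$

and the sign condition of Lemma 4 holds. For $b\le1/2$ we have $\|m_b\|^2/2\ge\kappa(x,x)/8=:\xi$.

Take $P_1=Q_a$ and $P_2=Q_b$, with $a=1/(2T)$ and $b=\frac12T^{-1+1/q}$. Then

$$
\mathbb E_1(dP_2/dP_1)^q\le1+a^{1-q}b^q=\tfrac32 .
$$

Also $dP_1/dP_2\le2$, so $\mathbb E_2(dP_1/dP_2)^q\le2^{q-1}\le2$. Thus (5) holds with $B=2$.

With probability at least $1/2$, we have $X=\{x\}$. In that case $\operatorname{dist}^2(m,\mathcal H_X)=b^2\rho_{\{x\}}(x')$. Now apply (21).

**(iii)** Choose $z_1,\dots,z_{2M}$ attaining $v_{2M}$. In the span of their sections, the parallelotope

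$$
\mathcal Z=\Big\{\frac1{2M}\sum_ky_k\kappa_{z_k}:y\in[-1,1]^{2M}\Big\}
$$

has volume $M^{-2M}v_{2M}^M$. Let $\varrho=\max_{m\in\mathcal Z}\min_D\operatorname{dist}(m,\mathcal H_D)$, where $D$ ranges over the $M$-element subsets of these points. There are at most $4^M$ such subsets.

Every nonempty slice of $\mathcal Z$ parallel to $\mathcal H_D$ is a translate of the face generated by $D$. Its $M$-dimensional volume is therefore at most $M^{-M}v_M^{M/2}$. A ball of radius $\varrho$ in $\mathbb R^M$ has volume at most $(2\pi e\varrho^2/M)^{M/2}$. The $\varrho$-neighborhoods of the spaces $\mathcal H_D$ cover $\mathcal Z$, so Fubini's theorem gives

$$
M^{-2M}v_{2M}^M\le4^M\,M^{-M}v_M^{M/2}\,(2\pi e\varrho^2/M)^{M/2}.
$$

Hence $\varrho^2\ge v_{2M}^2/(32\pi eMv_M)$.

Take $m\in\mathcal Z$ attaining $\varrho$. Give both agents the uniform law on the $z_k$, the labels $y_k$ that define $m$, and tolerance $1$. Then $f^\star=(m,m)$ and $S(f)-S^\star=\frac12\sum_i\|f_i-m\|^2$. At model order at most $M$, this is at least $\varrho^2/2$.

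**(iv)** Use the points and labels of (ii), with $P_1=P_2=Q_b$. The function

$$
b\mapsto|m_b(x)|-|m_b(x')|=\langle m_b,\kappa_x-s\kappa_{x'}\rangle
$$

is affine and nonconstant. Fix $b_0\in(0,1/2)$ at which its value $\beta$ is nonzero. Set $\gamma_{21}=\|m_{b_0}\|^2/2$ and $b_1=b_0+c_0T^{-1/2}$.

Choose $c_0>0$ so small that $c_0^2\le b_0(1-b_0)/4$ and that, for every $T$, the instance $b_1$ satisfies Lemma 4 with some $\mu\ge1/8$. In both instances the lemma then gives $\operatorname{err}(f)\ge|G_{21}(f)|/8$. Write $\operatorname{err}_0$ and $\operatorname{err}_1$ for the two errors.

Let $\psi(f)=|(f_2-f_1)(x)|-|(f_2-f_1)(x')|$. At the optimum $f^\star$ of instance $b_0$, it equals $\beta/2$. By Lemma 4,

$$
|\psi(f)-\beta/2|\le2\sqrt2\,\|f-f^\star\|\le4\sqrt{\operatorname{err}_0(f)}.
$$

So either $\operatorname{err}_0(f)\ge\beta^2/256$ or $|\psi(f)|\ge|\beta|/4$. The two values of $G_{21}(f)$ differ by $(b_1-b_0)|\psi(f)|$. Every $f$ therefore satisfies

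$$
\operatorname{err}_0(f)+\operatorname{err}_1(f)\ge\min\Big\{\frac{\beta^2}{256},\frac{c_0|\beta|}{32\sqrt T}\Big\}.
$$

The Kullback–Leibler divergence of the data law under $b_1$ from that under $b_0$ is at most $2T(b_1-b_0)^2/(b_0(1-b_0))\le1/2$. By Pinsker's inequality, the two laws share mass at least $1/2$. Integrating the last display over this common part proves (iv). ∎

## Appendix C: Proof of Thm. 3

Rescale so that $\kappa(x,x')=e^{-|x-x'|^2/2}$, and let $\mathcal X$ lie in the centered ball $\mathcal B$ of radius $r_0$. The kernel has the features $\varphi_\alpha(x)=e^{-|x|^2/2}x^\alpha/\sqrt{\alpha!}$, indexed by multi-indices $\alpha$. On $\mathcal X$ they satisfy

$$
\sum_{|\alpha|\ge k}\varphi_\alpha(x)^2=e^{-|x|^2}\sum_{l\ge k}\frac{|x|^{2l}}{l!}\le\frac{r_0^{2k}}{k!}=:\epsilon_k^2.\tag{22}
$$

**Kernel volume.** Let $M=2k^p$. By (22), an $M$-point Gram matrix is a positive semidefinite matrix of rank at most $M/2$ plus one of trace at most $M\epsilon_k^2$. Its larger $M/2$ eigenvalues thus have mean at most $2$, and the others have mean at most $2\epsilon_k^2$. Hence $v_M\le2\epsilon_k$.

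For $k=\lceil3\log T/\log\log T\rceil$, we have $\epsilon_k=T^{-3/2+o(1)}$. The stated parameters are therefore admissible for large $T$.

**Extrapolation.** We use the Brudnyi–Ganzburg inequality [17]. If $Q$ is a polynomial of degree at most $k$ and $F'\subset\mathcal B$ has positive volume, then

$$
\sup_{\mathcal B}|Q|\le\big(4p\operatorname{vol}(\mathcal B)/\operatorname{vol}(F')\big)^k\sup_{F'}|Q|.
$$

Each $P_i$ dominates a positive multiple of Lebesgue measure on some set $F\subset\mathcal X$ of positive volume. Let $g\in\mathcal H$. By Markov's inequality, $|g|\le C_0\|g\|_{L^2(P_i)}$ on a subset $F'$ with at least half the volume of $F$, where $C_0$ does not depend on $g$.

By (22), $g$ is uniformly within $\epsilon_k\|g\|$ of $e^{-|x|^2/2}Q(x)$ for some polynomial $Q$ of degree less than $k$. Applying the inequality to $Q$ gives a constant $C>1$, independent of $g$, $i$ and $k\ge1$, such that

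$$
\sup_{\mathcal X}|g|\le C^k\big(\|g\|_{L^2(P_i)}+\epsilon_k\|g\|\big).
$$

Now take $k=\lfloor\log T/(4\log C)\rfloor$. Then $C^k\le T^{1/4}$, and $\epsilon_k\le T^{-1/2}$ for large $T$. With $J=\mathbb E_i[g^2\mathbf 1_{|g|>\tau}]$ and $T\le9N$, we get

$$
|g|_i\le T^{1/4}(\tau+\sqrt J)+T^{-1/4}\|g\|\le A\tau+\sqrt{10\,T^{-1/2}(\|g\|^2+NJ)}.
$$

This is (14) with $\omega=10\,T^{-1/2}$. Since $A^2v/M\le T^{-1/2}$, (15) completes the proof. ∎

## Appendix D: Statement and Proof of Lemma 1

Write $\mathcal L(f,\mu)=S(f)+\langle\mu,G(f)\rangle$ for the Lagrangian.

**Lemma 1.** *Under Assumptions 1–3:*

*(a) $\Phi(f)\ge\frac\lambda2\|f-f^\star\|^2+\sum[G_{ij}(f)]_+$, and $\operatorname{err}(f)\le2\Phi(f)$.*

*(b) $\langle f_i^\star,g\rangle\le W|g|_i$ for all $g\in\mathcal H$. In particular, $\|f_i^\star\|\le W$.*

*(c) If $\|f_i\|\le\|u_i\|$ for all $i$, then $\Phi(f)\le\Phi(u)+L\sum_i|f_i-u_i|_i$.*

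*Proof.* By Slater's condition, $f^\star$ minimizes $\mathcal L(\cdot,\mu^\star)$, with value $S^\star$, for some $\mu^\star\ge0$. Evaluating at $f^\dagger$ and using the Lipschitz property of the losses gives

$$
\xi\sum\mu_{ij}^\star\le S(f^\dagger)-S^\star\le\Gamma.
$$

So $\mu_{ij}^\star\le\Lambda-1$, and $\Phi(f)\ge\mathcal L(f,\mu^\star)-S^\star+\sum[G_{ij}(f)]_+$. Strong convexity gives the first claim of (a). The second follows because $S(f)-S^\star\le\Phi(f)$.

Changing $f_i$ by $g$ changes agent $i$'s expected loss, and each of the at most $2d$ constraints containing $f_i$, by at most $|g|_i$. This proves (c).

For (b), replace $f_i^\star$ by $f_i^\star-tg$ in $\mathcal L(\cdot,\mu^\star)$. Minimality gives

$$
0\le tL|g|_i-t\lambda\langle f_i^\star,g\rangle+t^2\lambda\|g\|^2/2.
$$

Divide by $t$ and let $t\downarrow0$. The norm bound follows from $|g|_i\le\|g\|$. ∎

## Appendix E: Statement and Proof of Lemma 2

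**Lemma 2.** *Let $\Delta_j=\sup\{\mathbb E_j|g|:\|g\|\le1,\ g=0\text{ on }Z_j\}$. Then $|Z_j|<2M$ and $\mathbb E\Delta_j^2\le16(v/M+1/N)$.*

*Proof.* Let $Z'$ be the set admitted in the first $N$ rounds. If $M$ points were admitted, their Gram determinant would exceed $v^M$. So $|Z'|<M$ by (6).

The $N$ tested values of $\rho$ sum to at most $Nv+M$. Each test uses a fresh input, and $\rho$ decreases as the dictionary grows. Hence $\mathbb E\,\mathbb E_j\rho_{Z'}\le v+M/N$.

Condition on $Z'$. Let $z_1,\dots,z_M$ be the next inputs, and let $\mathcal F$ be the unit ball of $\mathcal H_{Z'}^\perp$. Symmetrization [18, Lemma 2.3.1] and contraction [19, Thm. 4.12] give, for independent uniform signs $\sigma_k$,

$$
\mathbb E\sup_{g\in\mathcal F}\Big(\sum_k\big(|g(z_k)|-\mathbb E_j|g|\big)\Big)^2\le16\,\mathbb E\sup_{g\in\mathcal F}\Big(\sum_k\sigma_kg(z_k)\Big)^2.
$$

The supremum on the left is at least $M^2\Delta_j^2$. The right side equals

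$$
16\,\mathbb E\Big\|\sum_k\sigma_k(I-\Pi_{Z'})\kappa_{z_k}\Big\|^2=16M\,\mathbb E_j\rho_{Z'}.
$$

Taking the expectation over $Z'$ finishes the proof. ∎

## Appendix F: Statement and Proof of Lemma 3

**Lemma 3.** *Conditionally on the anchors, $\mathbb E\,\Phi(\bar u)\lesssim N^{-1/2}+\Delta^2$, where $\Delta=\max_j\Delta_j$.*

*Proof.* Let $(u_t,\mu_t)$ be the iterates at the start of round $t$, and let $\mathbb E^t$ denote expectation given the past. Put

$$
g_{i,t}=\sum_{j\in\bar n_i}c_{i|j}\kappa_{x_{j,t}},\qquad\tilde g_{i,t}=\sum_{j\in\bar n_i}c_{i|j}\Pi_{Z_j}\kappa_{x_{j,t}}.
$$

Then $\lambda u_t+\mathbb E^tg_t$ is a subgradient of $\mathcal L(\cdot,\mu_t)$ at $u_t$, and $u_{t+1}=u_t-\eta_t(\lambda u_t+\tilde g_t)$.

We have $|c_{i|i}|\le1+d\Lambda$ and $|c_{i|j}|\le\Lambda$ for $j\in n_i$. These bounds sum to at most $L$. So $\|\tilde g_{i,t}\|\le L$ and, by induction, $\|u_{i,t}\|\le W$.

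For a unit vector $\phi\in\mathcal H$, the function $(I-\Pi_{Z_j})\phi$ has norm at most one and vanishes on $Z_j$. Therefore

$$
\big\langle\mathbb E^t(g_{i,t}-\tilde g_{i,t}),\phi\big\rangle=\sum_{j\in\bar n_i}\mathbb E^t\big[c_{i|j}\,((I-\Pi_{Z_j})\phi)(x_{j,t})\big]\le L\Delta .
$$

Let $e_t=u_t-f^\star$. Strong convexity and $\mathcal L(f^\star,\mu_t)\le S^\star$ give the first inequality below. The second follows from Young's inequality and the expansion of $\|e_{t+1}\|^2$:

$$
\begin{aligned}
\mathcal L(u_t,\mu_t)-S^\star
&\le\mathbb E^t\langle\lambda u_t+\tilde g_t,e_t\rangle+\sqrt VL\Delta\|e_t\|-\frac\lambda2\|e_t\|^2\\
&\le\frac{\lambda t}4\|e_t\|^2-\frac{\lambda(t+1)}4\mathbb E^t\|e_{t+1}\|^2+\frac{VL^2}\lambda\Big(\frac4{t+1}+\Delta^2\Big).
\end{aligned}
$$

Since $\|e_1\|^2\le VW^2$, summing gives

$$
\sum_{t=1}^N\mathbb E[\mathcal L(u_t,\mu_t)-S^\star]\lesssim\log(N+1)+N\Delta^2.\tag{23}
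$$

Let $\hat G_t$ be the sampled constraint vector in (9). Its entries are at most $R+2W$ in absolute value. Nonexpansiveness of the projection gives, simultaneously for all $\mu\in[0,\Lambda]^{\mathcal E}$,

$$
\sum_t\langle\mu-\mu_t,\hat G_t\rangle\le\frac{\sqrt N}2\Big(|\mu|^2+\max_t|\hat G_t|^2\Big)\lesssim\sqrt N.
$$

The vectors $\zeta_t=G(u_t)-\hat G_t$ are bounded martingale differences. So $\mathbb E\langle\mu_t,\zeta_t\rangle=0$ and $\mathbb E|\sum_t\zeta_t|\lesssim\sqrt N$. Consequently,

$$
\mathbb E\max_{\mu\in[0,\Lambda]^{\mathcal E}}\sum_t\langle\mu-\mu_t,G(u_t)\rangle\lesssim\sqrt N.\tag{24}
$$

By convexity, $N\Phi(\bar u)\le\max_{\mu\in[0,\Lambda]^{\mathcal E}}\sum_t(\mathcal L(u_t,\mu)-S^\star)$. Adding (23) and (24) proves the lemma. ∎

## Appendix G: Statement and Proof of Lemma 4

**Lemma 4.** *Take two agents with $\lambda=1$, $\ell_i(z,y)=-yz$ and $h_{ij}(z,z')=|z-z'|$. Let $y_1=0$, $y_2\in\{\pm1\}$ and $m=\mathbb E[y_2\kappa_{x_2}]$. Suppose $y_2m(x_2)\ge0$ almost surely. For $\mu\in(0,1/2)$, let $\gamma_{21}=(1-2\mu)\|m\|^2$ and $\gamma_{12}\ge1-2\mu$. Then $f^\star=(\mu m,(1-\mu)m)$, and every $f$ satisfies*

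$$
\operatorname{err}(f)\ge S(f)-S^\star+\mu G_{21}(f)\ge\tfrac12\|f-f^\star\|^2.
$$

*Proof.* Put $f^\circ=(\mu m,(1-\mu)m)$. The sign condition gives $\mathbb E_2|m|=\|m\|^2$, so $G_{21}(f^\circ)=0$. Since $|m|\le1$ pointwise, $G_{12}(f^\circ)\le0$.

Here $S(f)=\frac12\|f\|^2-\langle f_2,m\rangle$ and $\mathbb E_2|f_2-f_1|\ge\langle f_2-f_1,m\rangle$. Completing the square,

$$
S(f)+\mu G_{21}(f)\ge S(f)+\mu\big(\langle f_2-f_1,m\rangle-\gamma_{21}\big)=S(f^\circ)+\tfrac12\|f-f^\circ\|^2.
$$

Hence $f^\circ=f^\star$, and both inequalities follow. ∎

## Appendix H: Statement and Proof of Lemma 5

**Lemma 5.** *A Lipschitz kernel satisfying Assumption 1 has $v_M=O(M^{-1/p})$. The Laplace kernel on $[0,1]^p$ has $v_M=\Theta(M^{-1/p})$.*

*Proof.* Among any $k\ge2$ points of $\mathcal X$, some two are within distance $O(k^{-1/p})$. Given $M$ points, place one member of such a pair last and order the rest recursively. If $x$ is in position $k$ and $x'$ is its partner, the $k$-th factor in (6) is at most $\|\kappa_x-\kappa_{x'}\|^2=O(k^{-1/p})$. The upper bound follows from $(M!)^{1/M}\ge M/e$.

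The Laplace RKHS on $\mathbb R^p$ is the Sobolev space of order $(p+1)/2$, with an equivalent norm [20, Cor. 10.13]. Choose $M$ points of the cube with separation $a\asymp M^{-1/p}$. Around any one of them, a rescaled smooth bump $g$ equals one at that point, vanishes at the others, and has $\|g\|^2=O(1/a)$.

If $g$ vanishes on $D$, then $g(x)^2\le\|g\|^2\rho_D(x)$. So every factor in (6) is at least a constant times $a$. ∎

## Appendix I: Proof of Corollaries 1 and 2

**Corollary 1.** Without a limit on the model order, apply (12) and (13) with $M=N$ and $v=1$, using the bound on $\Omega$ that follows (5). With model order $M$, apply (12) with $v=v_M$. The lower bounds are Thm. 2(ii)–(iv), since $v_{2M}^2/v_M\ge c'^2v_M$. ∎

**Corollary 2.** Lower every tolerance by $\nu\le\xi/2$. The new problem satisfies Assumption 3 with parameters $(R+\xi/2,\xi/2)$. Its value is at most $S^\star+\Gamma\nu/\xi$, because $(1-\nu/\xi)f^\star+(\nu/\xi)f^\dagger$ is feasible for it.

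Run OAK on this problem in epochs of length $5\cdot2^k$, $k\ge0$. While $2^k<M$, use the parameters $(2^k,1)$ in place of $(M,v)$. In each epoch, predict with the preceding epoch's output, starting from zero.

By Thm. 1, the output of epoch $k$ has expected error

$$
\lesssim B^{2/q}\,2^{-k\min\{1/2,\;2-2/q\}}+v/M
$$

for the tightened problem, and it is used in at most $10\cdot2^k$ rounds. The initial predictor has error $\lesssim1$. Summing the geometric series bounds the time-averaged expected error by $K\varepsilon$, where $K$ depends only on $V,\lambda,R,\xi$.

Choose $\nu=K\varepsilon$, which is at most $\xi/2$ for small $\varepsilon$. The time average of $\mathbb E\,G_{ij}(f_t)$ is then at most $K\varepsilon-\nu=0$. The time average of $\mathbb E[S(f_t)-S^\star]$ is at most $K\varepsilon(1+\Gamma/\xi)$. ∎

## References

[1] H. Pradhan, A. S. Bedi, A. Koppel, and K. Rajawat, "Adaptive kernel learning in heterogeneous networks," arXiv:1908.00510.

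[2] A. Koppel, B. M. Sadler, and A. Ribeiro, "Proximity without consensus in online multiagent optimization," *IEEE Trans. Signal Process.*, 2017.

[3] J. B. Predd, S. R. Kulkarni, and H. V. Poor, "Distributed kernel regression: An algorithm for training collaboratively," arXiv:cs/0601089.

[4] P. Xu, Y. Wang, X. Chen, and Z. Tian, "COKE: Communication-censored decentralized kernel learning," arXiv:2001.10133.

[5] S. Park, K. Hong, and G. Hwang, "A kernel perspective on distillation-based collaborative learning," arXiv:2410.17592.

[6] Z. Akhtar, A. S. Bedi, and K. Rajawat, "Conservative stochastic optimization with expectation constraints," arXiv:2008.05758.

[7] C. Ma, R. Pathak, and M. J. Wainwright, "Optimally tackling covariate shift in RKHS-based nonparametric regression," arXiv:2205.02986.

[8] A. Della Vecchia, A. Mavakala Watusadisi, E. De Vito, and L. Rosasco, "Computational efficiency under covariate shift in kernel ridge regression," arXiv:2505.14083.

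[9] H. Myleiko, S. Solodky, and V. Semenov, "Convergence analysis of Nyström subsampling in covariate shift adaptation for misspecified case," arXiv:2606.22259.

[10] Y. Li and J. W. Siegel, "Entropy-based convergence rates of greedy algorithms," arXiv:2304.13332.

[11] G. Santin, T. Wenzel, and B. Haasdonk, "On the optimality of target-data-dependent kernel greedy interpolation in Sobolev reproducing kernel Hilbert spaces," arXiv:2307.09811.

[12] Y. Engel, S. Mannor, and R. Meir, "The kernel recursive least-squares algorithm," *IEEE Trans. Signal Process.*, 2004.

[13] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, "Robust stochastic approximation approach to stochastic programming," *SIAM J. Optim.*, 2009.

[14] J. Platt, "A resource-allocating network for function interpolation," *Neural Comput.*, 1991.

[15] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, 1996.

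[16] M. Mahdavi, R. Jin, and T. Yang, "Trading regret for efficiency: Online convex optimization with long term constraints," *J. Mach. Learn. Res.*, 2012.

[17] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, 1973.

[18] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*. Springer, 1996.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] H. Wendland, *Scattered Data Approximation*. Cambridge Univ. Press, 2005.
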